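# A Tight PAC Bound for Partial Collective Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial collective matrix factorization (pCMF) explains several matrices by one shared factor and one private factor each. Lan et al. (2016) stated a PAC bound for all factors consistent with a random sample of entries. That bound requires a finite field, grows with the field size and, as we show, fails for wide matrices.

We replace it with a bound that holds over every field, for any number of matrices, and without incoherence assumptions. We also prove a matching lower bound. Consider an $n\times p$ matrix fitted with $r$ factor columns, a small accuracy $\epsilon\ge r/n$ and constant confidence. Apart from the trivial cap $np$, the number of entries needed for every consistent factor to have error at most $\epsilon$ is

$$\Theta\Big(\frac r\epsilon\Big(n+p^{\frac r{r+1}}\big(\epsilon n\log\tfrac1\epsilon\big)^{\frac1{r+1}}\Big)\Big).$$

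The constants are absolute for every field with at least $r$ elements, and depend only on $r$ for smaller fields. Our theorems also determine the dependence on the confidence and cover all smaller $\epsilon$.

## Introduction

Collective matrix factorization (Singh and Gordon 2008) fits related matrices with a common factor. Its partial version, formalized in (Lan et al. 2016) after a proposal in (Klami, Bouchard, and Tripathi 2014), also gives each $n\times p_t$ matrix $X_t$ a private factor:

$$X_t=\bar DP_t+\tilde D_tQ_t. \tag{1}$$

Here $\bar D$ has $c$ columns and $\tilde D_t$ has $k_t$ columns. Suppose some factors reproduce $m_t$ random entries of each $X_t$. What fraction of all entries can they fail to reproduce? For two matrices over a field of size $d$, the main theorem of (Lan et al. 2016) asserts that, with probability $1-\delta$, this fraction is at most

$$\frac{\log\binom nc_d+\log\frac3\delta}{m_1+m_2}+\sum_{t=1}^2\frac{\log\binom n{k_t}_d+\log\frac3\delta}{m_t}, \tag{2}$$

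where $\binom nk_d\ge d^{k(n-k)}$ is the Gaussian binomial coefficient. This says nothing over infinite fields. It also ignores the widths $p_t$, and Example 3 shows that it is false for that reason.

Other work does not supply the correct bound. Counting patterns of rank-$r$ matrices, as in (Srebro, Alon, and Jaakkola 2004), pays for every loading and so requires at least order $r(n+p)$ entries. The incoherence-free partial recovery in (Kelner et al. 2023) needs that many as well. In (Yan et al. 2026), order $nr\log n$ entries are shown to identify a square matrix over any field, but under an algebraic form of incoherence. The observation that $r+1$ entries of a column impose one constraint on the factor is central to (Pimentel-Alarcón, Boston, and Nowak 2016), which treats generic matrices. Finally, (Cai et al. 2021; Cao, Liang, and Valiant 2023) estimate the factor of a very unbalanced real matrix from few entries. Their guarantees concern particular estimators and Euclidean error, under incoherence or boundedness assumptions.

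In this paper we determine the correct bound. Our bound has no dependence on the field, and it divides the cost of all factors, shared or private, by the total sample size. The loadings contribute a term that grows like $p^{r/(r+1)}$, whereas parameter counting gives a term linear in $p$. We show that this term is necessary, including a fractional power of a logarithm that appears in it.

The proof rests on a localization. If a factor is at Hamming distance $w$ from a column, this is already visible on $(r+1)w$ rows, so the relevant number of parameters depends on $w$ rather than $n$. The same device, applied to columns, reduces the analysis of all but a fixed set of columns to $r$ events. The remaining columns are handled jointly by a supermartingale built from Bézout's inequality, which avoids the usual factor $\log(1/\epsilon)$.

Section two fixes notation. Section three states and proves the upper and lower bounds, and section four concludes.

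## Preliminaries

Throughout, $\mathbb F$ is an arbitrary field, logarithms are natural, and $\|\cdot\|_0$ counts nonzero entries. A subscript $R$ restricts a vector or matrix to the rows in $R$. For a vector $x$ and a matrix $D$, let $dist(x,D):=\min_\xi\|x-D\xi\|_0$.

Given a finite family of vectors, remove a maximal linearly independent subfamily, and repeat until only zero vectors remain. We call the removed subfamilies the *layers*. Their spans form a decreasing chain, and no layer has more members than the rank of the family. This is the linear analogue of the sparse certificates of (Nagamochi and Ibaraki 1992).

We use the following known results.

**Fact 1.**

*(i) (Rónyai, Babai, and Ganapathy 2001) Over any field, a list of polynomials in $a$ variables whose degrees sum to at most $K$ has at most $\binom{K+a}a$ zero patterns. A zero pattern records which of the polynomials vanish at a point.*

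*(ii) (Heintz 1983) Let $W$ be an irreducible affine variety over an algebraically closed field, and let $f$ be a polynomial that does not vanish identically on $W$. The irreducible components of $W\cap\{f=0\}$ have dimension less than $\dim W$, and their degrees sum to at most $\deg f\cdot\deg W$.*

*(iii) (Kaas and Buhrman 1980) If the mean of a binomial variable is an integer, it is also a median.*

*(iv) (Harris 1960) For decreasing events determined by independent bits, the probability of their intersection is at least the product of their probabilities.*

### Notions related to learning

Let $X_t\in\mathbb F^{n\times p_t}$ for $t=1,\dots,T$, and put $r_t:=c+k_t$, with $1\le r_t\le n$. As in (Lan et al. 2016), we assume $rank(X_t)\le r_t$. The *sample* $\upsilon_t$ is a uniformly random set of $m_t\ge1$ positions of $X_t$, and different samples are independent. Write $m_+=\sum_tm_t$ and $p_+=\sum_tp_t$.

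**Definition 2.** *A bag is a tuple $\hat\Theta=(\bar D,\tilde D_1,\dots,\tilde D_T)$ with $\bar D\in\mathbb F^{n\times c}$ and $\tilde D_t\in\mathbb F^{n\times k_t}$. Put $D_t=[\bar D,\tilde D_t]$. The bag is consistent if, for each $t$, some product $D_tA_t$ agrees with $X_t$ on $\upsilon_t$. Its recovery errors are*

$$er_t(\hat\Theta):=\min_{A_t}\frac{\|X_t-D_tA_t\|_0}{np_t},\qquad er(\hat\Theta):=\sum_t\frac{p_t}{p_+}\,er_t(\hat\Theta).$$

The quantity $er(\hat\Theta)$ is the one that (2) is meant to bound. For single matrix factorization (SMF) we drop the index $t$, write $x_j$ for the columns of $X$, and put $\rho:=m/(np)$.

**Example 3.** Let $n=2$, $m_1=m_2=m$, $p_1=p_2=m^3$ and $(c,k_1,k_2)=(1,0,0)$. Let every column of both matrices be $(1,0)^\top$. With probability at least $1-1/m$, no column is sampled twice. In that case $\bar D=(1,1)^\top$ is consistent and has error $1/2$. Yet (2) is $O(1/m)$ for fixed $d$ and $\delta$.

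The gap in the derivation of (2) is in inequality (15) of (Lan et al. 2016), where a loading that depends on the sample is treated as fixed.

To express the true cost of the loadings, define for $\epsilon\in(0,1]$ and $\delta\in(0,1)$

$$s:=\max\{\epsilon n,r\},\qquad b:=\frac{\epsilon np}s,\qquad h:=s\log\frac{en}s+\log\frac1\delta,$$

$$\Gamma(p,r,\epsilon,\delta):=r\,b^{\frac r{r+1}}\,h^{\frac1{r+1}}. \tag{3}$$

Note that $b\le p$, and that $\Gamma$ is nondecreasing in $\epsilon$.

## Main Result

We first state the upper bound.

**Theorem 4.** *Let $\mathbb F$ be any field, $\delta\in(0,1)$, $\epsilon_1,\dots,\epsilon_T\in(0,1]$ and $\Gamma_t:=\Gamma(p_t,r_t,\epsilon_t,\delta/T)$.*

*(a) Suppose that each $t$ satisfies $\epsilon_tm_t\ge160\,\Gamma_t$ or $\epsilon_t=1$. Then, with probability at least $1-\delta$, every consistent bag satisfies*

$$\sum_t\frac{m_t}{m_+}er_t(\hat\Theta)\le\frac{3n\big(c+\sum_tk_t\big)+2\log\frac2\delta}{m_+}+\sum_t\frac{m_t}{m_+}\epsilon_t. \tag{4}$$

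*(b) Suppose instead that each $t$ satisfies*

$$m_t\ge\min\Big\{np_t,\ \frac{320}{\epsilon_t}\Big(nr_t+\log\frac T\delta+\Gamma_t\Big)\Big\}.$$

*Then, with probability at least $1-\delta$, every consistent bag has $er_t(\hat\Theta)\le\epsilon_t$ for all $t$.*

For the lower bound, put $\kappa:=\lceil r/\lfloor|\mathbb F|/2\rfloor\rceil$, with $\kappa:=1$ for infinite fields. Thus $\kappa\le r$ always, and $\kappa\le3$ when $|\mathbb F|\ge r$.

**Theorem 5.** *Let $\gamma=10^{-5}$. Suppose $\kappa s\le n/1000$, $\delta\le1/4$ and $m\le\gamma np$.*

*(a) If $\epsilon m\le\gamma\big(nr+\log\frac1\delta+\Gamma/\kappa\big)$, there is an $n\times p$ matrix of rank at most $r$ for which, with probability greater than $\delta$, some consistent factor of rank $r$ has error greater than $\epsilon$.*

*(b) Let $\mathbb F$ be finite with $|\mathbb F|\ge n$, and suppose $\epsilon m\le\gamma\big(nr+r\,b^{r/(r+1)}s^{1/(r+1)}\big)$. Then for every learner that outputs an $n\times r$ factor, consistent or not, there is a matrix of rank at most $r$ on which its error exceeds $\epsilon$ with probability at least $1/2$.*

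We first compare Theorem 4 with (2). When the matrices are sampled at a common rate, the left side of (4) is $er(\hat\Theta)$. For arbitrary rates, part (b) gives $er(\hat\Theta)\le\sum_tp_t\epsilon_t/p_+$. By the AM–GM inequality, $\Gamma\le rp+n+\log(1/\delta)$. Hence, for two matrices with $p_t\le n$, suitable $\epsilon_t$ make the right side of (4)

$$O\Big(\frac{n(c+k_1+k_2)+\log(2/\delta)}{m_+}\Big).$$

This removes the factor $\log d$ from (2) and holds over $\mathbb R$ too. For wide matrices, where (2) fails, the sample size in Theorem 4 is sublinear in $p_t$.

Theorem 5(a) transfers to pCMF: take the hard matrix as $X_t$, set the other matrices to zero, and split the bad factor into $\bar D$ and $\tilde D_t$. So, for two matrices and $|\mathbb F|\ge r_t$, each sample size in Theorem 4(b) is optimal up to an absolute constant throughout the range of Theorem 5. Over large finite fields and at constant confidence, Theorem 5(b) adds that no learner can save more than a factor $O(\log^{1/(r+1)}(e/\epsilon))$ over an arbitrary consistent one.

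### Justification of Theorems 4 and 5

We first control all but a fixed set of columns of a single matrix. We then treat the remaining columns of all matrices together, which proves Theorem 4. The hard instances for Theorem 5 come last. Throughout, we write

$$\mu:=\frac{\rho s}r=\frac{\epsilon m}{rb}.$$

### Bounding the error of a SMF learner

In this section $D$ has $r$ columns, $w\ge1$ is an integer, and

$$q(w):=\Pr\{\mathrm{Bin}(w+r,\rho)\ge r+1\}.$$

**Lemma 6.** *If $dist(x,D)\ge w$, then $dist(x_R,D_R)\ge w$ for some set $R$ of at most $(r+1)w$ rows.*

*Proof.* Let $R$ be the union of the first $w$ layers of the rows of $[D,x]$, or of all layers if there are fewer. Fix $\xi$. The entries of $x-D\xi$ are the values of one linear functional on these rows. If the functional is nonzero somewhere on each of $w$ layers in $R$, then $x-D\xi$ has at least $w$ nonzero entries in $R$. Otherwise it vanishes on every row outside $R$, so $R$ contains the entire support of $x-D\xi$, which has size at least $w$. □

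Call a set of rows *large* if it has at least $r+1$ elements.

**Lemma 7.** *Let $|R|=(r+1)w$, and let $Z$ contain each row of $R$ independently with probability $\rho$.*

*(a) If $dist(x_R,D_R)\ge w$, then $\Pr\{Z\text{ is large and }x_Z\notin span(D_Z)\}\ge q(w)$.*

*(b) $\Pr\{Z\text{ is large}\}\le(r+1)^{r+1}q(w)$.*

*(c) $q(w)\ge\frac12\min\{1,\nu\}^{r+1}$, where $\nu=\rho(w+r)/(r+1)$.*

*Proof.* (a) We inspect $w+r$ rows of $R$ one at a time, calling a row a hit if it is in $Z$ and a miss otherwise. Let $\mathcal A$ be the affine space of all $\xi\in\mathbb F^r$ such that $x-D\xi$ vanishes at the hits so far.

If $\mathcal A$ is nonempty and there have been fewer than $w$ misses, pick $\xi\in\mathcal A$. The vector $x_R-D_R\xi$ has at least $w$ nonzero entries, so one of them lies in an uninspected row. Inspect that row next. In all other situations, inspect any new row.

The number of hits is distributed as $\mathrm{Bin}(w+r,\rho)$. If it is at least $r+1$, there are fewer than $w$ misses, so every hit lowers $\dim\mathcal A$ or leaves $\mathcal A$ empty. Thus $\mathcal A$ ends empty, which implies $x_Z\notin span(D_Z)$.

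(b) Let $R'$ be an independent uniform subset of $R$ of size $w+r$. Then $Z\cap R'$ is large with probability $q(w)$. Any given $r+1$ rows lie in $R'$ with probability

$$\prod_{i=0}^r\frac{w+r-i}{|R|-i}\ge(r+1)^{-(r+1)}.$$

Conditioning on $Z$ gives the claim.

(c) At rate $(r+1)/(w+r)$ the probability is at least $1/2$, by Fact 1(iii). This settles $\nu\ge1$ by monotonicity. For $\nu<1$, rate $\rho$ is obtained by keeping each success with probability $\nu$, and $r+1$ given successes all survive with probability $\nu^{r+1}$. □

The next lemma makes Lemma 7(a) uniform over factors. It uses double sampling (Blumer et al. 1989), but counts only large sets, which avoids a factor $\log(1/q(w))$.

**Lemma 8.** *Let $B_1,\dots,B_N$ be disjoint sets of at most $r$ columns of $X$, and let $U$ be the intersection of their spans. For $w\le n$, the probability that some consistent $D$ and some $x\in U$ have $dist(x,D)\ge w$ is at most*

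$$\exp\Big(20r^4w\log\frac{en}w-\frac{Nq(w)}5\Big).$$

*Proof.* Put $\Lambda=Nq(w)$. We may assume $\Lambda\ge8$, since otherwise the bound exceeds one.

The event is decreasing in the sample. By Fact 1(iii), we may therefore sample entries independently at rate $\rho$, at the cost of a factor 2. By Lemma 6, it suffices to take a union bound over row sets $R$ of size at most $(r+1)w$. Each is a union of $r+1$ sets of size at most $w$, so there are at most $(en/w)^{(r+1)w}$ of them.

Fix $R$. By appending independently sampled zero rows to $X$ and to the factors, we may assume $|R|=(r+1)w$. From now on $D$ ranges over $\mathbb F^{R\times r}$, so it has $a=r(r+1)w$ entries. Call $D$ *far* if $dist(x_R,D)\ge w$ for some $x\in U$.

For $j\in\bigcup_iB_i$, let $Z_j$ be the set of rows of $R$ sampled in column $j$. Call $Z_j$ a *witness* against $D$ if it is large and $(x_j)_{Z_j}\notin span(D_{Z_j})$. We must bound the probability $P$ that some far $D$ has no witness.

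If $x\in U$ and $x_Z\notin span(D_Z)$, then every $B_i$ contains a column $j$ with $(x_j)_Z\notin span(D_Z)$. The $Z_j$ are identically distributed, so Lemma 7(a) shows that a far $D$ has at least $\Lambda$ witnesses in expectation. Let $(Z_j')$ be an independent copy of $(Z_j)$. By Chebyshev's inequality, a fixed far $D$ has at least $\Lambda/2$ witnesses in the copy with probability at least $1/2$. Hence $P$ is at most twice the probability that some $D$ has no witness among the $Z_j$ and at least $\Lambda/2$ among the $Z_j'$.

Given all these sets, let $\Pi$ be the number of patterns of witnesses as $D$ varies. Swap each pair $Z_j,Z_j'$ independently with probability $1/2$. For a pattern with at least $\Lambda/2$ witnesses, all of them land in the copy with probability at most $2^{-\Lambda/2}$. Therefore

$$P\le2\cdot2^{-\Lambda/2}\,\mathbb E\Pi. \tag{5}$$

Let $M$ be the number of large sets among the $Z_j$ and $Z_j'$. Whether a large set $Z$ is a witness is determined by the ranks of $D_Z$ and $[D_Z,(x_j)_Z]$. For each of these two matrices and each order, form the linear combination of all minors of that order, using new indeterminates as coefficients. It vanishes at $D$ exactly when all those minors do. This gives $2r+1$ polynomials of degree at most $r$ per large set, over an extension field of $\mathbb F$. By Fact 1(i), for every $\theta\in(0,1]$,

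$$\Pi\le\binom{3r^2M+a}a\le\frac{(3r^2M+a)^a}{a!}\le(e/\theta)^a\,e^{3r^2\theta M}.$$

The variable $M$ is a sum of independent indicators, and $\mathbb EM\le2r(r+1)^{r+1}\Lambda$ by Lemma 7(b). Choose $\theta=1/(120r^3(r+1)^{r+1})$. Then

$$\mathbb Ee^{3r^2\theta M}\le e^{6r^2\theta\,\mathbb EM}\le e^{\Lambda/10}.$$

Also $\log(e/\theta)\le8r^2$ and $a\le2r^2w$. Thus (5) gives $P\le2\exp(16r^4w-\Lambda/5)$. Multiplying by $2(en/w)^{(r+1)w}$ proves the lemma. □

We now apply this to the layers of the columns.

**Lemma 9.** *Suppose $rank(X)\le r$ and $\epsilon m\ge160\,\Gamma(p,r,\epsilon,\delta)$. There is a set $J$ of columns, not depending on the sample, such that $r|J|\le\epsilon m/6$ and, with probability at least $1-\delta/2$, every consistent $D$ satisfies*

$$\sum_{j\notin J}dist(x_j,D)\le\epsilon np/2.$$

*Proof.* The hypothesis is equivalent to

$$b\mu^{r+1}\ge160^{r+1}h. \tag{6}$$

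Zero columns contribute nothing. Number the nonzero columns $1,\dots,p'$ layer by layer, and let $J=\{j\le p':j\le\mu b/6\}$. Then $r|J|\le\epsilon m/6$.

For each $j$, let $\bar j\ge j$ be the last index whose layer has the same span as the layer of $j$. The spans are nested and nonzero, so $\bar j$ takes at most $r$ values. Define the nonincreasing sequence

$$u_i=\frac s4\Big(\frac bi\Big)^{1/r}\quad(i\le b),\qquad u_i=0\quad(i>b).$$

For $r\ge2$, comparison with an integral gives

$$\sum_ju_{\bar j}\le\sum_ju_j\le\frac{sb}4\cdot\frac r{r-1}\le\frac{sb}2.$$

For $r=1$ every $\bar j$ equals $p'$, so $\sum_ju_{\bar j}\le sb/4$. Since $sb=\epsilon np$, it suffices to show that $dist(x_j,D)\le u_{\bar j}$ for all $j\notin J$ and all consistent $D$.

Fix a value $i>\mu b/6$ of $\bar j$, and put $w=\lfloor u_i\rfloor+1$. We may assume $w\le n$, because no distance exceeds $n$. Columns $1,\dots,i$ form $N\ge i/r$ layers, and the span of each of them contains every $x_j$ with $\bar j=i$. Put $y=\max\{1,(b/i)^{1/r}\}$. We claim that

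$$N\ge\frac b{ry^r},\qquad w\le sy,\qquad\min\Big\{1,\frac{\rho(w+r)}{r+1}\Big\}\ge\frac{\mu y}8. \tag{7}$$

The first two inequalities follow from the definitions and $sy\ge1$. For the third there are two cases.

- If $i\le b$, then $\mu y\le\mu y^r<6$. Also $w\ge sy/4$, which gives $\rho w/(r+1)\ge\mu y/8$.
- If $i>b$, then $b<p$, so $s=r$ and $\mu=\rho$. Also $w=y=1$, and the inequality follows.

By (6), (7) and Lemma 7(c),

$$\frac{Nq(w)}5\ge\frac{b\mu^{r+1}y}{10r\,8^{r+1}}\ge\frac{20^{r+1}}{10r}\,yh\ge21r^4yh.$$

Moreover, $w\log(en/w)\le yh$. For $w\le s$ this holds because $z\log(en/z)$ increases on $(0,n]$, and for $w>s$ it follows from $w\le sy$. Lemma 8 now bounds the failure probability for this $i$ by $e^{-h}\le\delta e^{-r}\le\delta/(2r)$. A union bound over the at most $r$ values of $i$ finishes the proof. □

### Bounding the error of a pCMF learner

For the columns in $J$ we can afford to treat the loadings as parameters. Cutting down a variety by random tests while controlling its degree is an idea from (Heintz and Schnorr 1980). We need the following weighted form.

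**Lemma 10.** *Let $f_1,\dots,f_m$ be independent random polynomials of degree at most 2 in $a$ variables, each drawn from a finite set. For fixed $z\in\mathbb F^a$ put $\Lambda(z)=\sum_i\Pr\{f_i(z)\ne0\}$. With probability at least $1-\delta$, every common zero $z$ of $f_1,\dots,f_m$ satisfies $\Lambda(z)\le3a+2\log(1/\delta)$.*

*Proof.* Work over the algebraic closure of $\mathbb F$. We maintain a finite list of pairs $(W,\lambda)$, where $W$ is an irreducible variety and $\lambda\ge0$. The *weight* of a pair is $\deg(W)\,4^{\dim W}e^{\lambda/2}$. Initially the list contains only the whole space with $\lambda=0$, of weight $4^a$.

At step $i$, treat each pair as follows. Let $\eta$ be the probability that a fresh copy of $f_i$ does not vanish identically on $W$. Replace the pair by all pairs $(W',\lambda+\eta)$, where $W'$ is an irreducible component of $W\cap\{f_i=0\}$.

If $f_i$ vanishes on $W$, the weight is multiplied by $e^{\eta/2}$. Otherwise, by Fact 1(ii), the new pairs have total weight at most $e^{\eta/2}/2$ times the old one. The expected factor is at most $e^{\eta/2}(1-\eta/2)\le1$. By Markov's inequality, the final total weight is at most $4^a/\delta$ with probability at least $1-\delta$.

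A common zero $z$ lies in a chain of varieties running through all the steps. Along this chain, the value of $\eta$ at step $i$ is at least the $i$th summand of $\Lambda(z)$. The last pair therefore has weight at least $e^{\Lambda(z)/2}$. Since $2\log4<3$, the lemma follows. □

*Proof of Theorem 4.* (a) Put $\rho_t=m_t/(np_t)$, and let $x_{tj}$ be column $j$ of $X_t$. If $\epsilon_t<1$, take $J_t$ from Lemma 9 with $\delta/T$ in place of $\delta$. If $\epsilon_t=1$, take $J_t=\emptyset$. With probability at least $1-\delta/2$, every consistent bag satisfies

$$3r_t|J_t|+\rho_t\sum_{j\notin J_t}dist(x_{tj},D_t)\le\epsilon_tm_t\quad\text{for all }t. \tag{8}$$

We may generate $\upsilon_t$ by drawing $m_t$ positions with replacement and then adding uniformly random new positions until there are $m_t$ distinct ones. Take as variables the entries of all factors and the loadings of the columns in the sets $J_t$. Their number is

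$$a=n\Big(c+\sum_tk_t\Big)+\sum_tr_t|J_t|.$$

To a draw $(i,j)$ from $X_t$, assign the polynomial $(X_t-D_tA_t)_{ij}$ if $j\in J_t$, and the zero polynomial otherwise. A consistent bag, together with loadings that fit the samples, is a common zero. By Lemma 10, with probability at least $1-\delta/2$, every consistent bag satisfies

$$\sum_t\rho_t\sum_{j\in J_t}dist(x_{tj},D_t)\le3a+2\log\frac2\delta. \tag{9}$$

Since $m_t\,er_t(\hat\Theta)=\rho_t\sum_jdist(x_{tj},D_t)$, adding (8) over $t$ to (9) proves (4).

(b) If $m_t=np_t$, then $er_t=0$. Otherwise apply (a) to $X_t$ alone, with parameters $\epsilon_t/2$ and $\delta/T$. Its hypothesis holds because $\Gamma$ is nondecreasing in $\epsilon$. It gives

$$er_t\le\frac{\epsilon_t}2+\frac{3nr_t+2\log(2T/\delta)}{m_t}\le\epsilon_t.$$

A union bound over $t$ completes the proof. □

### Showing that the bound is optimal

We now prove Theorem 5. Its hypotheses imply $n\ge1000r$ and $\epsilon\le1/1000$. We identify a factor with its column space.

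All our matrices vanish outside the first $\lfloor n/2\rfloor$ rows, which we call the *top rows*. If the positions in these rows are revealed one by one, each is sampled with conditional probability at most $\pi:=2\rho$. We may therefore enlarge the sample on the top rows so that it contains each position independently with probability $\pi$. This makes consistency harder and gives a learner more information. We repeatedly use $1-z\ge e^{-2z}$ for $0\le z\le1/2$.

*Proof of Theorem 5(a).* One of the following three cases applies.

**Case 1: $\epsilon m\le3\gamma nr$.** Put $g=\min\{r,p\}$ and $l=\lfloor\min\{1/(20\pi),p/g\}\rfloor$. Then $gl\ge\frac12\min\{r/(20\pi),p\}$. Draw $g$ independent uniform $0/1$ vectors on the top rows. Let $X$ consist of $l$ copies of each, followed by zero columns. Let $V$ be any subspace of dimension at most $r$ chosen from the observed data.

Consider one of the $g$ vectors. Each of its top coordinates is observed in some copy with probability at most $1/20$. By Markov's inequality, with probability at least $0.9$ the number $n_0$ of unobserved top coordinates is at least $n/5$. Given the data, these coordinates are uniform.

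A subspace of dimension at most $r$ contains at most $2^r$ vectors with $0/1$ entries, because its members are determined by at most $r$ coordinates. So the conditional probability that our vector is within distance $n/50$ of $V$ is at most

$$\binom{n_0}{\lfloor n_0/10\rfloor}2^{r-0.9n_0}\le2^{r-0.43n_0}<0.01.$$

By Markov's inequality again, with probability at least $3/4$, at least half of the $g$ vectors are farther than $n/50$ from $V$. The error of $V$ is then at least

$$\frac{gl}{100p}\ge\min\Big\{\frac{nr}{8000m},\frac1{200}\Big\}>\epsilon.$$

By averaging, this also holds with probability at least $3/4$ for some fixed $X$. To obtain a consistent $V$, replace all unobserved coordinates by zero, take the span of the resulting $g$ vectors, and extend it to dimension $r$ by a fixed rule.

**Case 2: $\epsilon m\le3\gamma\log(1/\delta)$.** Let $X$ be the indicator of a rectangle in the top rows whose area $A$ satisfies $\epsilon np<A\le2\max\{\epsilon np,1\}$. Part of one column, or the top rows of several columns, will do. The sample misses the rectangle with probability at least

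$$e^{-2\pi A}\ge e^{-8\max\{\epsilon m,\rho\}}>\delta.$$

In that event, the span of $r$ unit vectors outside the top rows is consistent and makes $A$ errors.

**Case 3: $\epsilon m\le3\gamma\Gamma/\kappa$, and Case 1 fails.** Here $b\ge1$, since otherwise $\epsilon m=\rho sb\le\gamma n$. We use polynomial secret sharing (Shamir 1979) to hide a set of wrong rows.

Write $r=\tau_1+\dots+\tau_\kappa$ with integers $1\le\tau_i\le|\mathbb F|/2$, and put $v=\lfloor2s\rfloor+1\le3s$. For each $i$, choose $2\tau_i-1$ distinct nonzero field elements, and use each as the label of $\lceil v/\tau_i\rceil$ new top rows. These rows form a block $K_i$ of size at most $8s$. Let $K=\bigcup_iK_i$.

For a tuple $f=(f_1,\dots,f_\kappa)$ of polynomials with $\deg f_i<\tau_i$, let $x_f$ be the vector that evaluates $f_i$ at the labels of $K_i$ and is zero outside $K$. Let $X$ have $\lfloor b\rfloor$ *active* columns, each of the form $x_f$ with $\sum_if_i(0)\ne0$, and let its other columns be zero. For a set $Z$ of $v$ top rows outside $K$, define the $r$-dimensional space

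$$V_Z=\Big\{x_f+\Big(\sum_if_i(0)\Big)\mathbf 1_Z:\ \deg f_i<\tau_i\text{ for all }i\Big\}.$$

An active column $x_f$ differs from the member of $V_Z$ indexed by $f$ on all of $Z$. It differs from every other member at $\tau_i$ or more labels of some block $K_i$. Its distance from $V_Z$ is thus at least $v$, and $V_Z$ makes at least $v\lfloor b\rfloor>sb=\epsilon np$ errors.

The space $V_Z$ is consistent whenever the following condition holds:

$$\text{every active column sampled in }Z\text{ has at most }r\text{ samples in }K\cup Z. \tag{10}$$

Indeed, a column $x_f$ with no sample in $Z$ is fitted by $f$ itself. Under (10), any other active column has fewer than $\tau_i$ samples in some $K_i$. We can then add to $f_i$ a polynomial of degree less than $\tau_i$ that vanishes at the sampled labels and makes the constant terms sum to zero. The new tuple fits the column.

It remains to find $Z$ satisfying (10). Put $G=|K|+v\le11\kappa s$ and $\beta=60\kappa\mu$. Then

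$$\binom Gi\pi^i\le\Big(\frac{eG\pi}r\Big)^i\le\beta^i\quad(i=r,r+1),\qquad b\beta^{r+1}\le500^{-(r+1)}h, \tag{11}$$

where the last inequality follows from the case hypothesis.

Suppose first that $h\le2\log(1/\delta)$, and fix any $Z$. By Fact 1(iv) and (11), no active column has $r+1$ samples in $K\cup Z$ with probability at least

$$(1-\pi^{r+1})^{b\binom G{r+1}}\ge e^{-2b\beta^{r+1}}>\delta.$$

Otherwise $h\le2sL$, where $L=\log(en/s)$, and we choose $Z$ greedily. Start with $Z$ empty. Call an active column *saturated* once it has at least $r$ samples in $K\cup Z$. Scan the top rows outside $K$, of which there are at least $n/3$. Add a row to $Z$ if it has no sample in a saturated column, and stop when $|Z|=v$. This rule maintains (10).

Acceptance of a row does not depend on its unsaturated columns. So, until a given column saturates, each row of $K$ and each accepted row is sampled in that column with conditional probability $\pi$. Summing over the possible locations of its first $r$ samples, the column ever saturates with probability at most $\binom Gr\pi^r\le\beta^r$. Hence, with probability at least $3/4$, at most $4b\beta^r$ columns ever saturate.

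Since $\pi\le\beta r/s$, (11) gives $\pi b\beta^r\le2r\,500^{-(r+1)}L\le L/80$. While at most $4b\beta^r$ columns are saturated, a scanned row is therefore accepted with conditional probability at least $e^{-L/10}$. The expected number of rows scanned in this phase is at most $ve^{L/10}$. It reaches $n/3$ with probability at most

$$3ve^{L/10}/n\le9e^{0.1}(s/n)^{0.9}<1/4.$$

So we obtain $|Z|=v$ with probability at least $1/2>\delta$. □

*Proof of Theorem 5(b).* Case 1 above applies to every learner. If it fails, then $b\ge1$ and $b\mu^{r+1}\le(3\gamma)^{r+1}s$.

Let $d=|\mathbb F|\ge1000$. Take a set $K$ of $v=\lceil20s\rceil\le21s$ top rows with distinct labels $\alpha_i\in\mathbb F$. Draw independent uniform multipliers $\sigma_i\in\mathbb F\setminus\{0\}$ and independent uniform polynomials $f_j$ of degree less than $r$. Set $X_{ij}=\sigma_if_j(\alpha_i)$ for $i\in K$ and $j\le\lfloor b\rfloor$, and set all other entries to zero.

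Call a row of $K$ *exposed* if it is sampled in a column $j\le\lfloor b\rfloor$ that has at least $r+1$ samples in $K$. The expected number of exposed rows is at most

$$(r+1)\,b\binom v{r+1}\pi^{r+1}\le(r+1)\,b\,(115\mu)^{r+1}\le s.$$

So, with probability at least $0.9$, the number $v_0$ of unexposed rows of $K$ is at least $10s$.

In any of these columns with at most $r$ samples in $K$, the values observed in $K$ are independent and uniform, whatever the multipliers are. The other columns involve only multipliers of exposed rows. Hence, given the data and the learner's output $V$, the unexposed multipliers remain independent and uniform.

Suppose that for some polynomial $f\ne0$ of degree less than $r$ and some $y\in V$, the vector $(\sigma_if(\alpha_i))_{i\in K}$ is within distance $4s$ of $y_K$. Then $\sigma_i=y_i/f(\alpha_i)$ on at least $v_0-4s-r\ge v_0/2$ unexposed rows. By a union bound over $f$, $y$ and these rows, this has probability at most

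$$d^{2r}\,2^{v_0}(d-1)^{-v_0/2}\le\big(2d^{1/5}(d-1)^{-1/2}\big)^{v_0}<0.01.$$

Finally, at least half of the $f_j$ are nonzero with probability at least $1-2/d$. Altogether, with probability greater than $1/2$, the learner makes more than $4s\lfloor b\rfloor/2\ge\epsilon np$ errors. Averaging yields a fixed matrix $X$. □

## Conclusion

We showed that the original PAC bound for pCMF fails for wide matrices, and replaced it with a bound that holds over every field. For two matrices over a field with at least $\max_t r_t$ elements, the resulting sample sizes are optimal up to absolute constants, jointly in the dimensions, rank, accuracy and confidence, throughout the range of Theorem 5.

Three questions remain open here. For fields much smaller than $r$, our bounds on the cost of the loadings differ by the factor $\kappa\le r$. We do not know whether a carefully chosen learner can avoid the factor $\log^{1/(r+1)}(en/s)$ that the worst consistent learner must pay. Finally, our results concern sample size only, and do not address how to find a consistent bag efficiently.
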